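\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\title{Distributed Cluster Covers of Graphs with an Excluded Induced Forest,\\ and a Dichotomy for Matching Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In general networks, approximating maximum matching within a constant factor requires $\Omega(\log\Delta/\log\log\Delta)$ rounds, where $\Delta$ is the maximum degree \cite{KMW}. Barenboim and Oren \cite{BO} showed that backup placement circumvents this bound in graphs of bounded neighborhood independence, that is, in graphs that exclude an induced star. We determine all the graphs that can take the place of the star: they are exactly the forests.

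For every fixed forest $H$ and fixed $\epsilon>0$, we compute a $(1+\epsilon)$-approximate maximum weight matching and a $(2+\epsilon)$-approximate minimum weight vertex cover within $O(\log\log\Delta)$ rounds, in any graph with no induced copy of $H$. The algorithms are randomized, work in the LOCAL model, and achieve these ratios in expectation. If $H$ is not a forest, the general lower bound remains in force. The same dichotomy holds for maximizing the number of backups placed under a given load bound.

The algorithms rest on a structure theorem. In an $n$-vertex graph that excludes a fixed induced forest, the edges can be covered by clusters of constant weak diameter, so that each vertex lies in $\log^{O(1)}n$ clusters. Such a cover is computed in a constant number of rounds, with high probability.
\end{abstract}

\section{Introduction}

{\bf Background:} A matching in a graph $G=(V,E)$ is a set of pairwise disjoint edges, and a vertex cover is a set of vertices that meets all edges. Finding a heavy matching and finding a light vertex cover are basic optimization tasks in networks. A related task is \emph{backup placement} \cite{HKPR}. Here every node selects a neighbor that will keep a copy of its data. The \emph{load} of a node is the number of nodes that select it, and the loads should be small.

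We study these tasks in the LOCAL model. The network is a graph with $n$ vertices, which have unique IDs and private random bits. The vertices know an upper bound $\Delta\ge4$ on the degrees. They exchange messages of unrestricted size in synchronous rounds, and local computation is free. Our approximation algorithms always output a feasible solution within the stated time. Approximation ratios refer to the expected value of the solution.

Kuhn, Moscibroda and Wattenhofer \cite{KMW} proved that a constant approximation of maximum matching or of minimum vertex cover requires $\Omega(\log\Delta/\log\log\Delta)$ rounds in terms of $\Delta$, and $\Omega(\sqrt{\log n/\log\log n})$ rounds in terms of $n$. (See also \cite{CL}.) The first bound is tight \cite{BCS,BCGS}, and a $(1+\epsilon)$-approximate maximum weight matching can be found in $\tilde O(\log\Delta)$ rounds \cite{Harris}. In terms of $n$, Davies-Peck \cite{DP} recently obtained $(2+\epsilon)$-approximations in $O(\log n/\log^2\log n)$ rounds.

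Some graph families allow much faster solutions. The \emph{neighborhood independence} of a graph is the largest number of pairwise non-adjacent neighbors of a vertex. When it is bounded, Barenboim and Oren \cite{BO} compute a backup placement of constant load in one round. From it they obtain a deterministic $(2+\epsilon)$-approximation of maximum matching in $O(\log^*n)$ rounds. Milenkovi\'c and Solomon \cite{MS} improved the ratio to $1+\epsilon$ using randomization, and Solomon \cite{Sol} gave a similar result for graphs of bounded arboricity. All these algorithms pass to a subgraph of bounded degree, and all of them concern unweighted matching.

A graph is \emph{$H$-free} if none of its induced subgraphs is isomorphic to $H$. Having neighborhood independence at most $c$ is the same as being $K_{1,c+1}$-free. Thus, by \cite{BO}, excluding a single induced subgraph can remove the lower bound. This raises the question of which graphs $H$ have this effect. The argument of \cite{BO} is specific to stars. Once large induced stars are allowed, a placement of constant load need not exist, and a maximum matching may miss almost all vertices.

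\medskip
{\bf Our Results:} We answer this question for every fixed graph $H$.
\begin{itemize}
\item If $H$ is a forest, then for every fixed $\epsilon>0$, $O(\log\log\Delta)$ rounds suffice in $H$-free graphs for a $(2+\epsilon)$-approximation of minimum weight vertex cover (Theorem \ref{thm:vc}) and for a $(1+\epsilon)$-approximation of maximum weight matching (Theorem \ref{thm:mwm}). The time depends neither on $n$ nor on the weights.
\item If $H$ contains a cycle, then both lower bounds of \cite{KMW} hold in $H$-free graphs, for every constant ratio and without weights (Theorem \ref{thm:lower}).
\end{itemize}
The first item is the main result. The second follows from \cite{KMW} by a standard lifting argument. To our knowledge, for an arbitrary forest $H$ the best previous bounds were those for general graphs, and the improvement is exponential. For weighted matching we know of no earlier improvement even under bounded neighborhood independence. For unweighted matching in that special case, we do not improve on \cite{BO,MS}. We do not know whether $O(\log\log\Delta)$ is optimal, and the hidden constants grow rapidly with $|V(H)|$ and $1/\epsilon$.

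The dichotomy extends to backup placement, when the goal is to place as many backups as possible under a given load bound (Theorems \ref{thm:bp} and \ref{thm:lower}). In particular, if $H$ is a forest and the optimal load is given, then $O(\log\log\Delta)$ rounds suffice to back up all but an expected $\epsilon$ fraction of the nodes with that load. The exceptional fraction cannot be removed (Lemma \ref{lem:all}).

Our main tool is a \emph{cluster cover}. Each vertex outputs a short list of nearby vertices, so that the lists of adjacent vertices intersect. If a fixed forest is excluded and $n$ is known, then lists of length $\log^{O(1)}n$ are computed in $O(1)$ rounds, with high probability (Theorem \ref{thm:cover}). If each edge may fail with probability $1/\mathrm{poly}(\Delta)$, then length $\log^{O(1)}\Delta$ suffices. Matching and vertex cover are then approximated in time logarithmic in the list length. As a by-product, these graphs have spanners with constant stretch and $n\log^{O(1)}n$ edges (Corollary \ref{cor:spanner}).

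\medskip
{\bf Graphs with an excluded induced forest:} These families contain all graphs of bounded neighborhood independence, such as unit disk graphs and line graphs, and many others. For example, interval graphs and permutation graphs exclude the tree obtained by subdividing each edge of $K_{1,3}$ once. For another example, take a $K_{1,c+1}$-free graph and replace each vertex by any number of pairwise non-adjacent copies. The result excludes the subdivided $K_{1,c+1}$. In both examples the neighborhood independence, the arboricity and the diameter are all unbounded.

Forests form the boundary also in the Gy\'arf\'as--Sumner conjecture on chromatic number \cite{Gy,Su}, which we do not use. The closest structural result we know is that of Kierstead and Penrice \cite{KP}: excluding an induced tree and a complete bipartite subgraph bounds the degeneracy. We make no assumption on complete bipartite subgraphs. Cluster covers are a form of the sparse covers of Awerbuch and Peleg \cite{AP}, which in general graphs need polynomial overlap at constant radius. They also relax the notion of \emph{diversity} \cite{BEM,BM}, in which the clusters are cliques. Bounding the length of a process by growing a tree out of its unfinished edges is reminiscent of Haeupler's gossip algorithm \cite{Hae}. The difficulty in our setting is that the tree has to be induced.

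\section{Distributed Cluster Cover Algorithm}\label{sec:cover}

Every forest is an induced subgraph of a tree: add a vertex and join it to one vertex of each component. Hence it suffices to consider $T$-free graphs, where $T$ is a tree with $k\ge2$ vertices.

A \emph{labeling} $S$ of a set $W\subseteq V$ assigns to each $v\in W$ a set $S(v)\subseteq V$ of \emph{labels}, with $v\in S(v)$. It \emph{covers} an edge $uv$ if $S(u)\cap S(v)\ne\emptyset$. It is a \emph{$(K,R)$-labeling} if each vertex $v$ has at most $K$ labels, all within distance $R$ of $v$ in $G$. The vertices that hold a label $z$ form the \emph{cluster} of $z$. A cluster cover is a labeling of $V$ that covers all edges.

The algorithm is recursive, and starts from $S(v)=\{v\}$. In its basic step, some vertices are sampled. Each vertex $v$ takes as labels all sampled vertices to which it has an uncovered edge. It also selects one of them, $p(v)$, and copies the labels of $p(v)$. Now any participating vertex that shares no label with $v$ is non-adjacent to $p(v)$. This allows us to attach $p(v)$ as a new leaf of an induced tree, and so the depth of the recursion is bounded.

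For the step to be cheap, each participating vertex must have at least one sampled neighbor, but not too many. We therefore split the vertices into classes by degree. The first phase covers the edges inside each class. The second phase handles each pair of classes. By then only edges between the two classes remain, so the two sides can be sampled at different rates without interference.

The algorithm has an integer parameter $N\ge2$. Set
\[
\lambda=(3k+3)\ln N,\qquad \ell=12\lambda,\qquad \rho_a=\min\{1,\lambda/2^a\}.
\]
The indices $a,b,a',b'$ range over $\{0,1,\dots,\lfloor\log_2N\rfloor\}$. This set has at most $\min\{\ell,N\}$ elements. Algorithm \ref{alg:cover} is invoked with $W=V$, $S(v)=\{v\}$ and $j=0$. All samples are independent, and $p(v)$ always denotes the vertex of smallest ID in the current set $Z(v)$.

\begin{algorithm}[H]
\caption{Cluster Cover}\label{alg:cover}
\begin{algorithmic}[1]
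\Procedure{Cover}{$W,S,j$}
\State {\bf if} $j=k-2$ {\bf then return} $S$
\State $U=$ the graph of the edges of $G[W]$ that are not covered by $S$
\For{each $a$ in parallel} \Comment{Phase 1}
\State $W_a=\{v\in W: 2^a\le\deg_U(v)<2^{a+1}\}$
\State sample each vertex of $W$ with probability $\rho_a$
\State for $v\in W_a$: \ $Z(v)=$ the sampled neighbors of $v$ in $U$
\State for $v\in W_a$: \ $S'(v)=S(v)\cup S(p(v))\cup Z(v)$
\State call \textsc{Cover}$(W_a,S',j+1)$, and let $I(v)$ be the set it returns to $v\in W_a$
\EndFor
\For{each $(a,b,a',b')$ with $a<b$ in parallel} \Comment{Phase 2}
\State $U_{ab}=$ the graph of the edges of $U$ between $W_a$ and $W_b$
\State $A=\{v\in W_a:2^{a'}\le\deg_{U_{ab}}(v)<2^{a'+1}\}$
\State $B=\{v\in W_b:2^{b'}\le\deg_{U_{ab}}(v)<2^{b'+1}\}$
\State sample each vertex of $W_b$ with probability $\rho_{a'}$, and of $W_a$ with probability $\rho_{b'}$
\State for $v\in A\cup B$: \ $Z(v)=$ the sampled neighbors of $v$ in $U_{ab}$
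\State for $v\in A\cup B$: \ $S'(v)=S(v)\cup S(p(v))\cup I(v)\cup I(p(v))\cup Z(v)$
\State call \textsc{Cover}$(A\cup B,S',j+1)$
\EndFor
\State {\bf return} to each $v\in W$ the union of $S(v)$ and all sets returned to $v$ by these calls
\EndProcedure
\end{algorithmic}
\end{algorithm}

A \emph{failure} occurs when a set $Z(v)$ is empty or has more than $\ell$ elements. In this case $v$ is left out of the corresponding recursive call, and if this happens in Phase 1, it sets $I(v)=\{v\}$.

We first prove correctness in the absence of failures. A set $X\subseteq W$ is \emph{$S$-separated} if the sets $S(x)$, $x\in X$, are pairwise disjoint. A \emph{leaf addition} adds to a graph a new vertex with exactly one neighbor. A pair $(W,S)$ is \emph{$j$-extendable} if, for every $S$-separated $X\subseteq W$, every graph obtained from $G[X]$ by $j$ successive leaf additions is isomorphic to an induced subgraph of $G$. Every pair is $0$-extendable.

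\begin{lemma}\label{lem:extend}
Let $(W,S)$ be $j$-extendable, let $S'$ be a labeling of $W'\subseteq W$, and let $p:W'\to W$. Suppose that for every $v\in W'$:
\begin{enumerate}
\item[(a)] $v\,p(v)$ is an edge that is not covered by $S$;
\item[(b)] $S'(v)\supseteq S(v)\cup S(p(v))$;
\item[(c)] every $u\in W'$ that is adjacent to $p(v)$ in $G$ satisfies $S'(u)\cap S'(v)\ne\emptyset$.
\end{enumerate}
Then $(W',S')$ is $(j+1)$-extendable.
\end{lemma}
\begin{proof}
Let $X\subseteq W'$ be $S'$-separated, and consider $j+1$ leaf additions to $G[X]$. The first one attaches a leaf to some $x\in X$. Put $z=p(x)$.

By (b), $X$ is $S$-separated. By (a), $S(z)$ is disjoint from $S(x)$. For $u\in X\setminus\{x\}$ we have $S(z)\subseteq S'(x)$ and $S(u)\subseteq S'(u)$, so $S(z)$ is disjoint from $S(u)$ as well. As label sets are nonempty, $z\notin X$. Thus $X\cup\{z\}$ is an $S$-separated subset of $W$.

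By (a) and (c), the only neighbor of $z$ in $X$ is $x$. Hence $G[X\cup\{z\}]$ is the result of the first leaf addition. The other $j$ additions yield an induced subgraph of $G$, because $(W,S)$ is $j$-extendable.
\end{proof}

\begin{lemma}\label{lem:correct}
Let $G$ be $T$-free, and let $(W,S)$ be $j$-extendable, $0\le j\le k-2$. If no failure occurs, then \textsc{Cover}$(W,S,j)$ returns a labeling that covers all edges of $G[W]$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. Let $j=k-2$. If an edge $uv$ of $G[W]$ is not covered by $S$, then $\{u,v\}$ is $S$-separated. The tree $T$ is obtained from an edge by $k-2$ leaf additions, so $G$ contains an induced copy of $T$. This is a contradiction.

Now let $j<k-2$. We apply Lemma \ref{lem:extend} to each recursive call. Conditions (a) and (b) hold by construction, so only (c) needs to be checked.

Consider a call of Phase 1. Let $u,v\in W_a$, where $u$ is adjacent to $z=p(v)$. If $S$ covers $uz$, then a common label of $S(u)$ and $S(z)$ belongs to $S'(u)\cap S'(v)$. Otherwise $uz$ is an edge of $U$. Since $z$ is sampled, $z\in Z(u)\cap Z(v)\subseteq S'(u)\cap S'(v)$. So (c) holds. By the induction hypothesis, $I$ covers all edges of $G[W_a]$, for every $a$.

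Consider a call of Phase 2. Let $u,v\in A\cup B$, where $u$ is adjacent to $z=p(v)$. By symmetry assume that $v\in A$, and so $z\in W_b$. There are three cases.
\begin{itemize}
\item $u\in B$. Then $uz$ is an edge of $G[W_b]$, and so $I(u)\cap I(z)\ne\emptyset$.
\item $u\in A$, and $S$ covers $uz$. Then $S(u)\cap S(z)\neq\emptyset$.
\item $u\in A$, and $uz$ is an edge of $U_{ab}$. Then $z\in Z(u)\cap Z(v)$.
\end{itemize}
In each case $S'(u)\cap S'(v)\ne\emptyset$. By the induction hypothesis, the call covers all edges of $G[A\cup B]$.

Finally, an edge of $G[W]$ that is not covered by $S$ belongs to $U$. Either it lies inside a class $W_a$, or it joins the sets $A$ and $B$ of some tuple $(a,b,a',b')$. In both cases a recursive call covers it.
\end{proof}

\begin{theorem}\label{thm:cover}
There are $R=O(2^k)$, independent of $N$, and $K=(k\log_2N)^{O(2^k)}$, such that Algorithm \ref{alg:cover} always computes a $(K,R)$-labeling within $R$ rounds. If $G$ is $T$-free and has at most $N$ vertices, then with probability at least $1-1/N$ this labeling covers all edges.
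\end{theorem}
\begin{proof}
\emph{Time.} A call is identified by the sequence of indices that leads to it, so the calls of one phase run in parallel. Apart from its two batches of recursive calls, a call needs $O(1)$ rounds. The total time is therefore $O(2^k)$. Every label of $v$ is an ID that $v$ has learned in this time, so it lies within distance $O(2^k)$.

\emph{Number of labels.} We define numbers $f_j\ge1$ such that a call at depth $j$, whose input sets have size at most $s$, returns sets of size at most $f_js$. Take $f_{k-2}=1$. Let $j<k-2$ and $f=f_{j+1}$. In Phase 1 we have $|S'(v)|\le2s+\ell\le3\ell s$, and so $|I(v)|\le3\ell fs$. In Phase 2 we have $|S'(v)|\le9\ell fs$. A vertex takes part in at most $\ell^2$ calls of Phase 2, since such a call is determined by the two indices of the opposite side. Hence the returned sets have size at most
\[
s+3\ell fs+9\ell^3f^2s\le13\ell^3f^2s .
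\]
So we may take $f_j=13\ell^3f_{j+1}^2$, which gives $f_0\le(13\ell^3)^{2^{k-2}}$.

\emph{Failures.} Condition on the execution before the sample that defines a set $Z(v)$. The vertex $v$ has $d$ relevant neighbors, each sampled with probability $\rho_i$, where $2^i\le d<2^{i+1}$. If $\rho_i=1$, then $1\le|Z(v)|<2\lambda$. Otherwise $|Z(v)|$ is binomial with mean in $[\lambda,2\lambda)$. It is zero with probability at most $e^{-\lambda}$. By the Chernoff bound, it exceeds $12\lambda$ with probability at most $2^{-12\lambda}$. Thus the probability of failure is at most $2e^{-\lambda}\le N^{-3k-2}$.

In one call, a vertex forms at most $1+N^2\le N^3$ sets $Z(v)$, and enters at most that many recursive calls. So it forms at most $N^{3k}$ such sets overall. With at most $N$ vertices, the expected number of failures is at most $1/N$. Lemma \ref{lem:correct}, with $j=0$, completes the proof.
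\end{proof}

Since the running time does not depend on $N$, and induced subgraphs of $T$-free graphs are $T$-free, the dependence on $n$ can be removed.

\begin{corollary}\label{cor:delta}
Fix a forest $H$, and let $0<\delta<1$. In an $H$-free graph, $O(1)$ rounds suffice to compute a $(\log^{O(1)}(\Delta/\delta),O(1))$-labeling that covers each edge with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Run Algorithm \ref{alg:cover} with $N=\lceil2\Delta^{R+2}/\delta\rceil$. Fix an edge $uv$, and let $G'$ be induced by the vertices within distance $R+1$ of $u$ or $v$. The outputs of $u$ and $v$ have the same joint distribution in $G$ and in $G'$. The graph $G'$ is $T$-free and has at most $2\Delta^{R+2}\le N$ vertices. By Theorem \ref{thm:cover}, the edge is covered with probability at least $1-1/N\ge1-\delta$.
\end{proof}

A \emph{spanner of stretch $\sigma$} is a subgraph in which the endpoints of every edge of $G$ are at distance at most $\sigma$.

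\begin{corollary}\label{cor:spanner}
Fix a forest $H$. Every $H$-free graph has a spanner of stretch $O(1)$ with $n\log^{O(1)}n$ edges. If $n$ is known, such a spanner is found in $O(1)$ rounds with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:cover} with $N=n$, and let each vertex mark a shortest path to each of its labels. At most $KRn$ edges are marked. The endpoints of a covered edge are joined by a marked walk of length at most $2R$.
\end{proof}

\section{Matching and Vertex Cover Approximation based on Cluster Covers}\label{sec:match}

A graph $F$ is \emph{hosted} by $G$ if each of its vertices is simulated by a vertex of $G$, and adjacent vertices have adjacent hosts. For example, every subgraph of $G$ is hosted by $G$. A vertex of $F$ inherits the labels of its host. In the lemmas of this section, a $(K,R)$-labeling of $V$ is given, with $K\ge2$ and $R\ge1$, and $F$ is a hosted graph \emph{all of whose edges are covered}. We write $\nu(F)$ for the maximum size of a matching of $F$. Given positive edge weights $w$, we write $\opt(F)$ for the maximum weight of a matching.

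We begin with a fractional solution. This is the only place where the clusters are used. Instead of dividing its capacity among its edges, a vertex divides it among its clusters, and each cluster solves its own part centrally. For $x:E(F)\to\mathbb R_{\ge0}$, let $x(v)$ be the sum of $x$ over the edges at $v$, and let $|x|$ be the sum over all edges.

\begin{lemma}\label{lem:pack}
Let $\omega$ be positive vertex weights, and let $0<\eta\le1/4$. Within $O(R\eta^{-1}\log(K/\eta))$ rounds one can compute $x\ge0$ such that $x(v)\le\omega(v)$ for all $v$, and every edge of $F$ has an endpoint $v$ with $x(v)\ge(1-2\eta)\omega(v)$.
\end{lemma}
\begin{proof}
Assign each edge to the smallest common label of its endpoints. Let $x_z(v)$ be the part of $x(v)$ that comes from edges assigned to $z$. For each of its labels $z$, a vertex $v$ keeps a budget $\beta(v,z)$. Initially $\beta(v,z)=\eta\omega(v)/K$ and $x=0$. A budget is \emph{exhausted} if $x_z(v)=\beta(v,z)$. A vertex is \emph{light} if $x(v)<(1-2\eta)\omega(v)$. An iteration consists of two steps, and takes $O(R)$ rounds.
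\begin{enumerate}
\item Each $z$ collects the edges assigned to it and the budgets for $z$. It scans these edges, and raises the value of each until the budget for $z$ of one of its endpoints is exhausted.
\item Each light vertex multiplies its exhausted budgets by $1+\eta$.
\end{enumerate}
At all times $\beta(v,z)\le\max\{\eta\omega(v)/K,\,(1+\eta)x_z(v)\}$. The budgets of $v$ change only when $v$ is light. So their sum never exceeds $\eta\omega(v)+(1+\eta)(1-2\eta)\omega(v)\le\omega(v)$. It follows that $x(v)\le\omega(v)$, and that each budget grows at most $\log_{1+\eta}(K/\eta)$ times. As long as both endpoints of an edge stay light, one of its two budgets grows in every iteration. Thus no such edge remains after $2\lceil\log_{1+\eta}(K/\eta)\rceil+1$ iterations.
\end{proof}

\begin{theorem}\label{thm:vc}
Fix a forest $H$ and $0<\epsilon<1$. In $H$-free graphs, a $(2+\epsilon)$-approximation in expectation of minimum weight vertex cover is computed within $O(\log\log\Delta)$ rounds.
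\end{theorem}
\begin{proof}
Let $C^*$ be an optimal cover. Apply Corollary \ref{cor:delta} with $\delta=\epsilon/(2\Delta)$, so that $\log K=O(\log\log\Delta)$. Apply Lemma \ref{lem:pack} to the covered edges, with $\eta=\epsilon/10$. Output the vertices that are not light, together with an endpoint of smaller weight of each uncovered edge.

Since $C^*$ meets all edges, $|x|\le\omega(C^*)$. Hence the vertices that are not light weigh at most $2|x|/(1-2\eta)\le(2+\epsilon/2)\omega(C^*)$. The expected weight of the other output vertices is at most $\delta\sum_{uv\in E}\min\{\omega(u),\omega(v)\}\le\delta\Delta\,\omega(C^*)=(\epsilon/2)\omega(C^*)$.
\end{proof}

We turn to matchings. Rounding gives a constant approximation without weights, and repetition gives an almost maximal matching.

\begin{lemma}\label{lem:round}
(i) In any graph, given $x\ge0$ with $x(v)\le1$ for all $v$, a matching of expected size at least $|x|/8$ is computed in $O(1)$ rounds.\\
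(ii) For fixed $\gamma>0$, a matching $P$ of $F$ with $\mathbb E[\nu(F-V(P))]\le\gamma\nu(F)$ is computed in $O(R\log K)$ rounds.
\end{lemma}
\begin{proof}
(i) Mark each edge $e$ independently with probability $x_e/4$, and keep the marked edges that meet no other marked edge. By the union bound, a marked edge is kept with probability at least $1/2$.

(ii) Apply Lemma \ref{lem:pack} with $\omega=1$ and $\eta=1/4$. The vertices with $x(v)\ge1/2$ form a vertex cover, so $|x|\ge\nu(F)/4$. Part (i) gives a matching $P'$ of expected size at least $\nu(F)/32$. Moreover, $\nu(F-V(P'))\le\nu(F)-|P'|$. Delete the matched vertices and repeat. After $i$ repetitions, the expected matching number of the remaining graph is at most $(31/32)^i\nu(F)$.
\end{proof}

Next, we obtain a $(1+\epsilon)$-approximation with weights from a constant number of rounds of calls to this lemma. The reduction combines known ideas: auctions driven by maximal matchings \cite{ALT}, separated weight classes \cite{GP}, and random bipartitions \cite{LPP}. We give full proofs, because our matchings are only almost maximal, and we cannot afford factors that depend on $n$, on $\Delta$ or on the weights. In the next two lemmas, $F$ is bipartite with sides $A$ and $B$, and each vertex knows its side.

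\begin{lemma}\label{lem:auction}
Fix integers $Q\ge q\ge1$, and let $\tau=2Q^2$. Suppose that the edge weights are integers in $[q,Q]$. In $O(R\log K)$ rounds one can compute matchings $M_1,\dots,M_\tau$ whose average weight is at least $(1-3/q)\opt(F)$ in expectation.
\end{lemma}
\begin{proof}
We maintain a matching, initially empty, and integers $y_v\ge0$. Initially $y_a=Q$ for $a\in A$, and $y_b=0$ for $b\in B$. Let $M_t$ be the matching at the start of iteration $t$, for $1\le t\le\tau$. At this moment, call $a\in A$ \emph{active} if it is unmatched and $y_a>0$. Call an edge $ab$ \emph{eligible} if $a$ is active and $y_a+y_b<w(ab)$. The iteration proceeds as follows.
\begin{enumerate}
\item Compute a matching $P_t$ of the eligible edges by Lemma \ref{lem:round}(ii), with $\gamma=1/(\tau Q)$.
\item Insert each $ab\in P_t$ into the matching, remove the previous edge at $b$, and set $y_b=w(ab)-y_a$.
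\item Decrease $y_a$ by one for each active $a\notin V(P_t)$.
\end{enumerate}
Matched edges satisfy $y_a+y_b=w(ab)$, and unmatched vertices that are not active have value $0$. Hence $w(M_t)$ is the sum of $y$ over all vertices that are not active.

Write $\nu=\nu(F)$. A matched vertex of $B$ stays matched, so at most $\nu$ vertices of $B$ are ever matched. Each occurrence of $b$ in some $P_t$ raises $y_b$ by at least one, and $y_b\le Q$. Therefore $\sum_t|P_t|\le Q\nu$.

Fix a maximum weight matching $M^*$. Let $\alpha_t$ be the number of its vertices that are active in iteration $t$. An active vertex either belongs to $V(P_t)$ or has its value decreased. So $\sum_t\alpha_t\le2Q\nu$.

Call an edge of $M^*$ \emph{missed} if, in some iteration $t$, it is eligible and disjoint from $V(P_t)$. The number $m$ of missed edges satisfies $\mathbb E[m]\le\tau\gamma\nu=\nu/Q$. If $ab\in M^*$ is not missed, then $y_a+y_b\ge w(ab)-1$ at the start of every iteration. Indeed, this holds initially. In an iteration that decreases $y_a$, either $ab$ was not eligible, so that the sum was at least $w(ab)$, or $b\in V(P_t)$, so that $y_b$ increases. Summing over the edges of $M^*$ that are not missed and have no active endpoint, we get
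\[
w(M_t)\ge w(M^*)-\nu-Qm-Q\alpha_t .
\]
Thus the expected average weight is at least $w(M^*)-3\nu$. Finally, $w(M^*)\ge q\nu$.
\end{proof}

\begin{lemma}\label{lem:weights}
Fix an integer $q\ge9$. For arbitrary positive weights, in $O(R\log K)$ rounds one can compute a list of $O(1)$ matchings whose average weight is at least $(1-8/q)\opt(F)$ in expectation.
\end{lemma}
\begin{proof}
For each integer $i$, let $F_i$ consist of the edges with $q^{i+1}\le w(e)<q^{i+q}$. Apply Lemma \ref{lem:auction} to all graphs $F_i$ in parallel, with $Q=q^q$ and with weights $\lfloor w(e)/q^i\rfloor$. Rounding loses at most a $1/q$ fraction of each weight. Denote the resulting matchings by $M_{i,t}$.

For $0\le r<q$ and $1\le t\le\tau$, form the union of the $M_{i,t}$ with $i\equiv r\pmod q$. Discard each edge that meets an edge of this union with a larger index $i$. What remains is a matching, and these $q\tau$ matchings form the list. An edge $e\in M_{i,t}$ meets at most two edges of $M_{i-jq,t}$, for each $j\ge1$, and each of them weighs at most $w(e)/q^j$. Hence at most a fraction $2/(q-1)\le3/q$ of the weight of the union is discarded.

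Each edge of $F$ belongs to $\bigcup_{i\equiv r}F_i$ for all but one value of $r$. So the average over $r$ of $\sum_{i\equiv r}\opt(F_i)$ is at least $(1-1/q)\opt(F)$. The expected average weight of the list is thus at least $(1-1/q)^2(1-3/q)^2\opt(F)\ge(1-8/q)\opt(F)$.
\end{proof}

The vertices cannot tell which matching of the list is the heaviest, so they will merge the matchings locally. Recall that the components of the symmetric difference $M\triangle M'$ of two matchings are alternating paths and even cycles. \emph{Switching} a component replaces its $M$-edges by its $M'$-edges. Its \emph{gain} is the resulting change of weight.

\begin{lemma}\label{lem:merge}
For every $0<\theta<1/2$ there is $h=h(\theta)$ with the following property. Given matchings $M$ and $M'$, in $O(h)$ rounds one can compute
\begin{enumerate}
\item[(i)] a matching $M^\circ\subseteq M'$ with $\mathbb E[w(M^\circ)]\ge(1-2\theta)w(M')$, such that each component of $M\triangle M^\circ$ has at most $h$ edges;
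\item[(ii)] a matching $\mathrm{Merge}_\theta(M,M')$ of weight at least $\max\{w(M),w(M^\circ)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be a multiple of $4$ with $2(1-\theta)^{h/4}\le\theta$. Delete each edge of $M'$ independently with probability $\theta$, obtaining $M''$. Then delete the edges of $M''$ that lie in components of $M\triangle M''$ with more than $h$ edges. Call the result $M^\circ$. The long components break into single edges of $M$, so all components are now short. An edge $e$ is deleted in the second step only if, in one of the two directions from $e$ along $M\triangle M'$, the next $h/4$ edges of $M'$ exist and survive the first step. This has probability at most $\theta$, which proves (i). For (ii), switch all components of $M\triangle M^\circ$ that have positive gain.
\end{proof}

Now let $F$ be not necessarily bipartite, and let $0<\epsilon<1$. Set $\pi=2^{-h(\epsilon/8)}$. Choose constants $q$ and $\theta$ such that $(1-8/q)(1-2\theta)\ge1-\pi\epsilon/4$. Algorithm \ref{alg:mwm} repeatedly improves the current matching inside a random bipartite subgraph that contains it.

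\begin{algorithm}[H]
\caption{Maximum Weight Matching Approximation}\label{alg:mwm}
\begin{algorithmic}[1]
\Procedure{Match}{$F,w,\epsilon$}
\State $M=\emptyset$
\For{$i=1,2,\dots,\lceil\pi^{-1}\ln(2/\epsilon)\rceil$}
\State each edge of $M$ tosses a fair coin, and puts one endpoint in $A$ and the other in $B$
\State each unmatched vertex tosses a fair coin, and joins $A$ or $B$
\State $D=$ the graph of the edges of $F$ between $A$ and $B$
\State compute a list of matchings of $D$ by Lemma \ref{lem:weights}
\State {\bf for} each $M'$ in the list, in turn: \ $M=\mathrm{Merge}_\theta(M,M')$
\EndFor
\State {\bf return} $M$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mwm}
For fixed $\epsilon$, Algorithm \ref{alg:mwm} takes $O(R\log K)$ rounds, and returns a matching of expected weight at least $(1-\epsilon)\opt(F)$.
\end{lemma}
\begin{proof}
The number of iterations and the length of each list depend only on $\epsilon$. This gives the time bound.

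Condition on the matching $M$ at the start of an iteration. Apply Lemma \ref{lem:merge}(i), with parameter $\epsilon/8$, to $M$ and an optimal matching. It shows that there exists a matching $M^\circ$ of weight at least $(1-\epsilon/4)\opt(F)$, such that each component of $M\triangle M^\circ$ has at most $h_0=h(\epsilon/8)$ edges.

Such a component is bipartite, and contains every edge of $M$ that touches it. The sides of its vertices are determined by at most $h_0+1$ coins, and two outcomes of these coins place all its edges in $D$. So it lies in $D$ with probability at least $\pi$. Note that $M\subseteq D$. Switching the components of positive gain that lie in $D$, we obtain
\[
\mathbb E[\opt(D)]\ge w(M)+\pi\bigl((1-\epsilon/4)\opt(F)-w(M)\bigr).
\]
Let $M^+$ be the matching at the end of the iteration. Merging never decreases the weight. Hence, given the list, the expectation of $w(M^+)$ is at least $1-2\theta$ times the largest weight in the list. By Lemma \ref{lem:weights}, and since $\opt(D)\le\opt(F)$,
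\[
\mathbb E[w(M^+)]\ge(1-\pi\epsilon/4)\,\mathbb E[\opt(D)]\ge w(M)+\pi\bigl((1-\epsilon/2)\opt(F)-w(M)\bigr).
\]
Therefore, after $i$ iterations, $(1-\epsilon/2)\opt(F)-\mathbb E[w(M)]\le(1-\pi)^i\opt(F)$. After the last iteration the right-hand side is at most $(\epsilon/2)\opt(F)$.
\end{proof}

\begin{theorem}\label{thm:mwm}
Fix a forest $H$ and $0<\epsilon<1$. In an $H$-free graph $G$, a $(1+\epsilon)$-approximation in expectation of maximum weight matching is computed within $O(\log\log\Delta)$ rounds. The same holds for matchings of any weighted graph hosted by $G$.
\end{theorem}
\begin{proof}
Apply Corollary \ref{cor:delta} to $G$ with $\delta=\epsilon/4$, and let $F$ consist of the covered edges of the input graph. Each edge of an optimal matching belongs to $F$ with probability at least $1-\epsilon/4$. Run Algorithm \ref{alg:mwm} on $F$ with parameter $\epsilon/4$. The expected weight is at least $(1-\epsilon/4)^2\ge1/(1+\epsilon)$ times the optimum. The time is $O(R\log K)=O(\log\log\Delta)$.
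\end{proof}

\section{Backup Placement in Graphs with an Excluded Induced Forest}

Let $L\ge1$ be an integer known to all vertices. In an \emph{$L$-placement}, each vertex selects at most one neighbor, and each vertex is selected at most $L$ times. Its \emph{size} is the number of vertices that make a selection. The optimal load of backup placement is the least $L$ that admits an $L$-placement of size $n$.

\begin{theorem}\label{thm:bp}
Fix a forest $H$ and $0<\epsilon<1$. In $H$-free graphs, for any given $L$, a $(1+\epsilon)$-approximation in expectation of a largest $L$-placement is computed within $O(\log\log\Delta)$ rounds. In particular, if $L$ is at least the optimal load, then the expected number of vertices without a backup is at most $\epsilon n$.
\end{theorem}
\begin{proof}
Each vertex hosts one client and $L$ slots. The client of $u$ is adjacent to all slots of all neighbors of $u$. A matching of this hosted graph gives an $L$-placement of the same size, and vice versa. Apply Theorem \ref{thm:mwm}.
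\end{proof}

When a star is excluded, all vertices can be served in one round with constant load \cite{BO}. This does not extend to all forests. The next lemma is the usual symmetry argument for orienting trees. Its graphs exclude the six-vertex tree with two adjacent vertices of degree three.

\begin{lemma}\label{lem:all}
For all $t\ge1$ and $d\ge3$ there is a tree of maximum degree $d$, with no two adjacent vertices of degree more than two, such that the following holds. Its optimal load is at most $2$, but every $t$-round algorithm that serves all vertices has expected maximum load at least $d/2$, for some assignment of IDs.
\end{lemma}
\begin{proof}
Take the rooted tree whose internal vertices have degree $d$ and whose leaves have depth $t+2$, and subdivide each edge once. If each leaf selects its parent and each other vertex selects a child, then the load is at most $2$. Now assign the IDs by a random permutation. The $t$-round view of a neighbor of the root has a symmetry that exchanges its two neighbors. So it selects the root with probability $1/2$, and the expected load of the root is $d/2$.
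\end{proof}

\section{Lower Bound for Excluded Graphs that Contain a Cycle}

We use the following theorem of \cite{KMW}. A randomized algorithm that achieves a constant expected approximation ratio on all graphs, for maximum matching or for minimum vertex cover, requires $\Omega(\log\Delta/\log\log\Delta)$ rounds as a function of $\Delta$, and $\Omega(\sqrt{\log n/\log\log n})$ rounds as a function of $n$. This holds even if the IDs are $1,\dots,n$, and $n$ and $\Delta$ are known. Lifts of large girth already appear in the proofs of this theorem \cite{KMW,CL}. We use them here in a reduction that needs only its statement.

\begin{theorem}\label{thm:lower}
Fix a graph $H$ that contains a cycle. Both lower bounds above hold for algorithms that achieve a constant expected ratio on all $H$-free graphs, for maximum matching, for minimum vertex cover, or for largest $1$-placement.
\end{theorem}
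\begin{proof}
Suppose that such an algorithm has ratio $\alpha$ and time $t(n,\Delta)$. We derive an $O(\alpha)$-approximation of matching or of vertex cover in general graphs, with time $t(n^{O(1)},\Delta)+O(1)$. This implies both bounds.

Let $G$ be any graph with IDs $1,\dots,n$, where $n\ge3$, and let $d=\binom n2$. By the theorem of Erd\H{o}s and Sachs \cite{ES}, there is a $d$-regular graph of girth greater than $|V(H)|$ with $d^{O(|V(H)|)}$ vertices. Let $Y$ be its bipartite double cover. Then $Y$ is $d$-regular, its girth is at least as large, and it has $m=n^{O(1)}$ vertices. By K\H{o}nig's theorem, $Y$ decomposes into $d$ perfect matchings, which we index by the unordered pairs of IDs. All vertices construct the same $Y$ and the same decomposition, without communication.

Define a graph $\tilde G$ on $V\times V(Y)$. Join $(u,i)$ and $(v,j)$ if $uv\in E$ and $ij$ belongs to the matching indexed by $\{u,v\}$. Each edge $uv$ of $G$ thus has $m$ copies, which match the copies of $u$ to the copies of $v$. The graph $\tilde G$ is hosted by $G$ and has the same maximum degree. Adjacent edges of $\tilde G$ come from different matchings of $Y$. So a cycle of $\tilde G$ projects to a non-backtracking closed walk in $Y$, and has length greater than $|V(H)|$. Hence $\tilde G$ is $H$-free. We simulate the algorithm on $\tilde G$.

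\emph{Matching.} We have $\nu(\tilde G)\ge m\nu(G)$. Let $x_e$ be the fraction of the copies of $e$ that are in the output. Then $x(v)\le1$ for all $v$, and $\mathbb E|x|\ge\nu(G)/\alpha$. Lemma \ref{lem:round}(i) gives an $8\alpha$-approximation in $G$.

\emph{Vertex cover.} The optimum in $\tilde G$ is at most $m$ times the optimum in $G$. Take each vertex of $G$ that has at least half of its copies in the output. These vertices form a vertex cover of $G$, and the ratio is at most $2\alpha$.

\emph{Placement.} The graph $\tilde G$ has a $1$-placement of size $2m\nu(G)$. The edges used by a $1$-placement of size $s$ form a graph of maximum degree at most two with at least $s/2$ edges. Let $x_e$ be half the fraction of the copies of $e$ that are used. Then $x(v)\le1$ for all $v$, and $\mathbb E|x|\ge\nu(G)/(2\alpha)$. Lemma \ref{lem:round}(i) gives a $16\alpha$-approximation of maximum matching in $G$.
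\end{proof}

\end{document}
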